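# Minimax-Optimal Safe Linear Bandits with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm that must respect unknown constraints at every round pays both for finding good actions and for certifying them. We determine this price for the linear model with side information of Moradipari et al. (2019), whose Thompson Sampling algorithm has regret $\widetilde{\mathcal O}(d^{3/2}\sqrt T/C)$ in dimension $d$, with horizon $T$ and safety margin $C$. We give a randomized safe algorithm and a matching lower bound. They show that the minimax regret at confidence $1-\delta$ has order
$$\min\Big\{T,\ \frac{d\sqrt T}{C}+\frac{d^2}{C^2}\log\frac1C\Big\}$$
whenever $\log(1/\delta)+\log\log(1/C)=\mathcal O(d)$. No logarithm is hidden. The algorithm only maximizes linear functions over the action set cut by a few half-spaces. It gains a factor $\sqrt d$ over previous efficient safe algorithms and removes the factor $\log T$ from the bounds for the intractable ones.

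## 1 Introduction

In safety-critical systems, a learner may try an action only after earlier measurements have shown it to be harmless. Those measurements must themselves come from harmless actions, which at first are small and reveal little. The set of certified actions therefore grows gradually, and the learner loses reward while it grows.

We study this effect in linear stochastic bandits (LB). Without constraints, linear UCB (LUCB) has regret $\mathcal O(d\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011), but its action selection can be NP-hard (Dani et al., 2008). Linear Thompson Sampling (LTS) needs only linear optimization and has regret $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). The main theorem of Moradipari et al. (2019) extends the latter guarantee to an unknown linear constraint with margin $C$. Their algorithm, Safe-LTS, has regret $\mathcal O(C^{-1}d^{3/2}\log^{1/2}d\cdot T^{1/2}\log^{3/2}T)$. We replace this bound by the optimal one, using a new algorithm whose subproblems also have linear objectives.

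### 1.1 Safe Stochastic Linear Bandit Model

**Reward function.** In round $t$ the learner picks $x_t$ from a known set $\mathcal D_0\subset\mathbb R^d$ and receives $r_t=x_t^\top\theta_\star+\xi_t$. The vector $\theta_\star$ is unknown and $\xi_t$ is noise.

**Safety constraint.** We allow $m\ge1$ constraints; the original model has $m=1$. For unknown vectors $\mu_\star^1,\dots,\mu_\star^m$ and a known $C>0$, put
$$g(x)=\max_{i\le m}x^\top\mu_\star^i,\qquad \mathcal D_0^s=\{x\in\mathcal D_0:g(x)\le C\}.$$
Actions in $\mathcal D_0^s$ are *safe*. The side information in round $t$ consists of the noisy values $w_t^i=x_t^\top\mu_\star^i+\zeta_t^i$, $i\le m$.

**Regret.** With $x_\star$ a maximizer of $x^\top\theta_\star$ over $\mathcal D_0^s$, the regret is $R(T)=\sum_{t=1}^T(x_\star-x_t)^\top\theta_\star$.

**Learning goal.** A learner is *$\delta$-safe with regret $\mathcal R$* on $\mathcal D_0$ if, for every instance satisfying the assumptions of Section 2.1, with probability at least $1-\delta$ all $T$ actions are safe and $R(T)\le\mathcal R$. We seek the smallest possible $\mathcal R$.

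### 1.2 Contributions

- We introduce Safe Phased Sampling (Safe-PS). Its regret has leading term $d\sqrt T/C$ with no logarithm of $T$ (Theorem 3.1). For fixed $\delta$ and $m$, it solves only $\widetilde{\mathcal O}(d)$ convex programs over the whole horizon.

- We prove a matching lower bound, which holds even if $\theta_\star$ is known (Theorem 3.2). It shows that $1/C$ must multiply $d\sqrt T$, and that expanding the safe set costs an additional $d^2C^{-2}\log(1/C)$.

- We refine the upper bound in two ways. For a polytope with $N$ vertices and one constraint, $d\sqrt T$ improves to $\sqrt{dT\log N}$. On a given instance, the factor $1/C$ in the leading term improves to the local sensitivity of the optimal reward to the threshold.

### 1.3 Related Work

**Safety -** Regret under stage-wise linear constraints was first bounded by Amani et al. (2019), in a model without side information. With side information, the best known regret is $\mathcal O(C^{-1}d\sqrt T\log T)$. It is attained by LUCB-type rules that are intractable on general convex sets (Hutchinson et al., 2024; Pacchiano et al., 2025). The efficient algorithm S-COLTS of Gangrade and Saligrama (2025) has cheaper subproblems than Safe-LTS but the same $d^{3/2}$ dependence.

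Pacchiano et al. (2025) prove a lower bound of order $\max\{d\sqrt T,C^{-2}\}$ and ask whether its dependence on the margin is optimal. Theorem 3.2 determines that dependence for the present model. For constrained Markov decision processes, Zuo and Stradi (2026) prove a lower bound with a $\sqrt T$ term inversely proportional to the Slater margin and a separate exploration term.

Hutchinson et al. (2024) use safe phased elimination on finite unions of segments and obtain regret $\widetilde{\mathcal O}(C^{-2}\sqrt{dT})$. Senge (2026) reports a version for quantum feedback that mixes actions with the fixed baseline. Exploring around a safe action that is updated from data goes back at least to Khezeli and Bitar (2020).

**Thompson Sampling and experimental design -** Two recent papers obtain $\mathcal O(d\sqrt T)$ expected regret for *unconstrained* LB. Wang (2026) uses elimination with exact G-optimal designs. He avoids logarithms by tying each confidence level to the distance from the last phase, as we also do. Gopalan (2027) uses staged Gaussian sampling with a linear optimization oracle. He compares the estimation error of a stage with a Gaussian in convex order, and we use the same comparison; see also Davis and Power (2026) and Zhang (2026). Neither bandit paper treats unknown constraints.

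Gaussian width was used as a design criterion for regret by Wagenmaker et al. (2021). Our design routine combines the initialization of Betke and Henk (1993) with determinant exchanges as in Madan et al. (2019) and Bhaskara et al. (2023), but finds the exchanges by random perturbation. The lower bound builds on Assouad's method, and its single-scale step is related to Shamir's (2013) bounds for noisy quadratic minimization.

## 2 Safe Phased Sampling

In phase $k$, Safe-PS holds a convex set $\mathcal K_k$ of candidate actions and a safe *anchor* $z_k\in\mathcal K_k$. Candidates may be unsafe. The algorithm selects $2d$ of them using LTS-type perturbations and measures each one by moving from the anchor part of the way towards it. Phases $k\le0$ *expand* the scale of the actions, and phases $k\ge1$ *refine* the estimate of the optimum. The parameters are given in Section 2.2.

> **Algorithm 1: Safe Phased Sampling (Safe-PS)**
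>
> **Input:** $\delta\in(0,1)$, $T$, $\alpha\in(0,1]$. Set $\mathcal K_{1-k_0}=\mathcal D_0$ and $z_{1-k_0}=0$.
>
> **For** $k=1-k_0,\dots,k_1$, stopping once $T$ rounds have been played:
>
> 1. Run Algorithm 2 on $(\mathcal K_k,h_k,\ell_k)$ to get $b_1,\dots,b_{2d}\in\mathcal K_k$. Set $V_k=\sum_jb_jb_j^\top$.
> 2. For $j=1,\dots,2d$, play $(1-\rho_k)z_k+\rho_kb_j$ for $q_k$ rounds and then $z_k$ for $q_k$ rounds. Let $\bar r_j,\bar r_j'$ be the two average rewards, and set $\hat r_j=(\bar r_j-(1-\rho_k)\bar r_j')/\rho_k$.
> 3. Set $\hat\theta_k=V_k^{-1}\sum_j\hat r_jb_j$. Compute $\hat\mu_k^i$ from the $w_t^i$ in the same way, and set $\hat g_k(x)=\max_ix^\top\hat\mu_k^i$.
> 4. If $k<0$, set $z_{k+1}=0$ and $\mathcal K_{k+1}=\{x\in\mathcal D_0:\hat g_k(x)\le C+2\epsilon_k\}$.
> 5. If $k\ge0$, set
> $$z_{k+1}\in\arg\max\{x^\top\hat\theta_k:x\in\mathcal K_k,\ \hat g_k(x)\le C-2\epsilon_k\},$$
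> $$\mathcal K_{k+1}=\{x\in\mathcal D_0:\hat g_k(x)\le C+2\epsilon_k,\ x^\top\hat\theta_k\ge z_{k+1}^\top\hat\theta_k-3\epsilon_k\}.$$
> If the program is infeasible, play $0$ in all remaining rounds.

### 2.1 Model assumptions

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$ and $a_+=\max\{a,0\}$. The letter $c$ denotes a positive universal constant, and $\widetilde{\mathcal O}$ hides logarithms of the problem parameters. The $\sigma$-field $\mathcal F_{t-1}$ records all observations and random draws up to and including the choice of $x_t$.

The assumptions are those of Moradipari et al. (2019). The constants $R,S,L>0$ are known.

**Assumption 1.** Each $\omega\in\{\xi_t,\zeta_t^1,\dots,\zeta_t^m\}$ satisfies $\mathbb E[e^{\lambda\omega}\mid\mathcal F_{t-1}]\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$.

**Assumption 2.** $\|\theta_\star\|\le S$ and $\|\mu_\star^i\|\le S$ for all $i$.

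**Assumption 3.** $\mathcal D_0$ is convex and compact, $0\in\mathcal D_0$, and $\|x\|\le L$ on $\mathcal D_0$.

Put $B=LS$. We may assume $C\le B$, since lowering a larger threshold to $B$ changes nothing. We may also assume that $\mathcal D_0$ spans $\mathbb R^d$.

An *oracle call* returns an exact maximizer of a linear function over $\mathcal D_0$ intersected with at most $2m+1$ half-spaces, or reports infeasibility. Ties are broken measurably. This is a convex program, and a linear program if $\mathcal D_0$ is a polytope.

### 2.2 Algorithm description and discussion

Let $\bar d=d$ in general. If $\mathcal D_0$ is known to be the convex hull of $N$ points, let $\bar d=\min\{d,(m+2)\log(N+m+1)\}$. Define
$$k_0=1+\Big\lfloor\log_8\frac BC\Big\rfloor,\qquad \ell=3+\log\frac{mk_0}\delta,\qquad T_0=\frac{R^2d\,(\bar d/\alpha+\ell)}{C^2},\tag{1}$$
and let $k_1$ be the least integer $k\ge0$ with $64^kT_0\ge T$. Set $\ell_k=\ell$ for $k\le0$ and $\ell_k=\ell+2\log(k_1-k+1)$ for $1\le k\le k_1$. The remaining parameters are
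$$\epsilon_k=\frac{8^{-k}C}3,\quad \rho_k=\frac{\min\{1,8^k\}}9,\quad h_k=\max\{3,\alpha\ell_k\},\quad q_k=\Big\lceil\frac{1080R^2(\bar d/\alpha+\ell_k)}{\rho_k^2\epsilon_k^2}\Big\rceil.\tag{2}$$
Phase $k$ aims at accuracy $\epsilon_k$ on $\mathcal K_k$. The input $\alpha$ trades computation against regret; one may think of $\alpha=1/2$.

The anchor $z_k$ satisfies all cuts defining $\mathcal K_k$ strictly. Hence $\mathcal K_k$ contains $z_k+\tau(\mathcal D_0-z_k)$ for small $\tau>0$, so it spans $\mathbb R^d$.

#### 2.2.1 Background on perturbations: testing a design

A G-optimal design makes $\|x\|_{V^{-1}}$ small for every candidate $x$. Checking this means maximizing a convex quadratic, which is the same obstacle that LUCB faces. We require a small norm only at the actions selected by the perturbation $V^{-1/2}\eta$ familiar from LTS. This suffices because the error of a fixed design is dominated by a multiple of that perturbation.

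> **Algorithm 2: Design by perturbation**
>
> **Input:** $\mathcal K$, $h$, $\ell'$. Set $M=\lceil2e^h(\ell'+2\log d)\rceil$.
>
> 1. For $j=1,\dots,d$, take a unit vector $u_j$ orthogonal to $a_1,\dots,a_{j-1}$ and find $a_j\in\arg\max_{x\in\mathcal K}|u_j^\top x|$. Start with a list containing each $a_j$ twice. Throughout, $V$ is the sum of $bb^\top$ over the list.
> 2. Draw a fresh $\eta\sim\mathcal N(0,I_d)$ and find $x(\eta)\in\arg\max_{x\in\mathcal K}|x^\top V^{-1/2}\eta|$.
> 3. If $\|x(\eta)\|_{V^{-1}}^2>3$, make an *exchange*: append $x(\eta)$, update $V$, delete an entry $b$ with the least $\|b\|_{V^{-1}}$, and update $V$ again.
> 4. Repeat steps 2–3 until $M$ consecutive draws cause no exchange. Return the list.

**Lemma 2.1.** *Let $\mathcal K$ be $\mathcal D_0$ cut by at most $m+1$ half-spaces, suppose it spans $\mathbb R^d$, and let $3\le h\le\ell'$. Algorithm 2 makes at most $d\log_2d$ exchanges. With probability at least $1-e^{-\ell'}$, its output satisfies*
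$$\mathbb P_\eta\Big(\max_{x\in\mathcal K}|x^\top V^{-1/2}\eta|>\sqrt{15(\bar d+h)}\Big)\le e^{-h}.\tag{3}$$

The proof is in Appendix B.

#### 2.2.2 Addressing challenges in the safe setting

The design points need not be safe, which raises two questions. *(i)* How can they be measured while little is known about the constraints? *(ii)* How can they be measured later at a cost that reflects the instance?

**Expansion -** For $k\le0$, a candidate violates the constraints by $\mathcal O(\epsilon_k)$, so shrinking it by $\rho_k\asymp C/\epsilon_k$ makes it safe. Shrinking amplifies the noise by $1/\rho_k$. However, only accuracy $\epsilon_k$ is needed, and $\rho_k\epsilon_k=C/27$. All $k_0$ expansion phases therefore have the same length, of order $T_0+d$.

**Refinement -** For $k\ge1$, the anchor is nearly optimal and has slack of order $\epsilon_k$. The candidates violate the constraints by an amount of the same order. A constant fraction of the step from the anchor to any candidate is thus safe. Its cost is governed by the reward lost when the threshold drops by $\mathcal O(\epsilon_k)$.

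## 3 Regret Analysis

For $0\le C'\le C$ and $0<\gamma\le C$, let
$$v(C')=\max\{x^\top\theta_\star:x\in\mathcal D_0,\ g(x)\le C'\},\qquad \kappa(\gamma)=\frac{v(C)-v(C-\gamma)}\gamma.$$
The function $v$ is concave and nondecreasing, and $v(0)\ge0$. Hence $\kappa$ is nondecreasing and
$$0\le\kappa(\gamma)\le x_\star^\top\theta_\star/C\le B/C.\tag{4}$$

**Theorem 3.1 (Regret of Safe-PS).** *Under Assumptions 1–3, with probability at least $1-\delta$, every action of Safe-PS is safe and*
$$R(T)\le c\Big(1+\frac{x_\star^\top\theta_\star}C\Big)R\sqrt{d(\bar d/\alpha+\ell)T}+cB(T_0+d)k_0.\tag{5}$$
*On the same event, for every $\gamma\in(0,C]$,*
$$R(T)\le c\,(1+\kappa(\gamma))R\sqrt{d(\bar d/\alpha+\ell)T}+cBT_0\frac C\gamma\log(k_1+2)+cB(T_0+d)k_0.\tag{6}$$
*The algorithm makes $\widetilde{\mathcal O}(d(m/\delta)^\alpha)$ oracle calls in total.*

The next result shows that both terms of (5) are needed.

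**Theorem 3.2 (Lower bound).** *Let $d\ge4$, $C\le B/5$ and $\delta\le1/8$. There is an action set satisfying Assumption 3 on which, for every $T$, any learner that is $\delta$-safe with regret $\mathcal R$ has*
$$\mathcal R\ge cB\min\Big\{T,\ \frac RC\sqrt{d\big(d+\log(1/\delta)\big)T}+\frac{R^2d^2}{C^2}\log\frac BC\Big\}.\tag{7}$$
*This holds with one constraint, Gaussian noise and a known $\theta_\star$.*

Let $\mathcal R^\star$ be the infimum of the regrets attainable by $\delta$-safe learners, in the worst case over action sets.

**Corollary 3.3 (Minimax regret).** *Let $d\ge4$, $C\le\min\{B/5,R\}$ and $\delta\le1/8$. If $\log(mk_0/\delta)=\mathcal O(d)$, then for every $T$,*
$$\mathcal R^\star=\Theta\Big(B\min\Big\{T,\ \frac{Rd\sqrt T}C+\frac{R^2d^2}{C^2}\log\frac BC\Big\}\Big),$$
*and Safe-PS attains this order for any fixed $\alpha$.*

*Proof.* Take $\bar d=d$. Then $T_0\asymp R^2d^2/C^2\ge d$ and $k_0\asymp\log(B/C)$. Combine (5), the trivial bound $R(T)\le2BT$, and (7). In the lower bound, any additional constraints are set to zero. ∎

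The two theorems are proved in Appendices D and E. For the upper bound we split the regret by type of phase:
$$R(T)=\underbrace{\sum_{t\text{ in phases }k\le0}(x_\star-x_t)^\top\theta_\star}_{\text{Term I}}+\underbrace{\sum_{t\text{ in phases }k\ge1}(x_\star-x_t)^\top\theta_\star}_{\text{Term II}}.\tag{8}$$
Term I is bounded by counting rounds. Term II rests on the following lemma.

### 3.1 Proof sketch: Elimination despite safety constraints

**Lemma 3.4 (Safe elimination; informal).** *As long as the estimates of each phase $k$ are $\epsilon_k$-accurate on $\mathcal K_k$, the candidate sets are nested and all actions are safe. A round of phase $k\ge1$ costs at most $(2+\kappa(24\epsilon_k))\,24\epsilon_k$.*

The formal version is in Appendix C. Accuracy is available only on $\mathcal K_k$, whereas $\mathcal K_{k+1}$ is cut out of all of $\mathcal D_0$. We show that points of $\mathcal K_k\cap\mathcal K_{k+1}$ satisfy the old cuts *strictly*. By convexity, $\mathcal K_{k+1}$ then cannot leave $\mathcal K_k$. Old cuts can therefore be discarded, which keeps the oracle calls small and limits the number of vertices in the polytope case.

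### 3.2 Proof sketch: Why the safe set expands slowly

In our hard instance, an action has a scale $s\in[0,1]$ and a direction $y$. Up to normalization, its reward is $s$ and its constraint value is at least $s\|y-u\|^2$, where $u$ is hidden. To play scale $\beta$ safely, the learner must know $u$ to squared error $C/\beta$.

Safety also limits the information about $u$ in one round to order $Cs$. We deduce that, with constant probability, the scales played before $\beta$ is reached must sum to order $\beta d^2/C^2$. Applying this at each of $\Theta(\log(1/C))$ geometric scales gives the last term of (7).

## 4 Comparison to State of the Art

The table takes $L=S=R=m=1$ and fixed $\delta$, in the regime of Corollary 3.3.

| Result | Regret | Optimization |
|---|---|---|
| Safe-LTS (Moradipari et al., 2019) | $\widetilde{\mathcal O}(d^{3/2}\sqrt T/C)$ | $T$ convex programs |
| S-COLTS (Gangrade and Saligrama, 2025) | $\widetilde{\mathcal O}(d^{3/2}\sqrt T/C)$ | $T$ convex programs |
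| Hutchinson et al. (2024); Pacchiano et al. (2025) | $\mathcal O(d\sqrt T\log T/C)$ | NP-hard in general |
| Lower bound (Pacchiano et al., 2025) | $\Omega(\max\{d\sqrt T,C^{-2}\})$ | |
| **Safe-PS and Theorem 3.2** | $\Theta(\min\{T,\ d\sqrt T/C+d^2C^{-2}\log(1/C)\})$ | $\widetilde{\mathcal O}(d)$ convex programs |

### 4.1 The effect of safety constraints on regret

A bound of the pure form $\mathcal O(d\sqrt T/C)$ is impossible. At $T\asymp d^2C^{-2}\log(1/C)$ the minimax regret is still linear in $T$, and it exceeds $d\sqrt T/C$ by a factor of order $\sqrt{\log(1/C)}$.

On a fixed instance, safety can be much cheaper. The middle term of (6) grows only like $\log\log T$. As $\gamma\downarrow0$, $\kappa(\gamma)$ tends to the left derivative of $v$ at $C$, which for $m=1$ is the largest Lagrange multiplier of the constraint. If $x_\star$ has slack $\gamma$, then $\kappa(\gamma)=0$ and the factor $1/C$ leaves the leading term. The algorithm needs no knowledge of $\gamma$ or $\kappa$.

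### 4.2 Confidence level and computation

Keep the assumptions of Corollary 3.3, but require only $\log(mk_0)=\mathcal O(d)$, so that $\delta$ may be arbitrarily small. With $\bar d=d$ and fixed $\alpha$, the bounds (5) and (7) still match once $T\ge T_0k_0^2$, including their dependence on $\delta$. For shorter horizons, the upper bound capped at $2BT$ is within a factor $\mathcal O(\sqrt{k_0})$ of the lower bound.

For fixed $\alpha$, the number of calls is polynomial in $1/\delta$. The choice $\alpha=1/\ell$ makes it polylogarithmic in $1/\delta$ and gives the leading term $(B/C)Rd\sqrt{\ell T}$, which is still linear in $d$.

## 5 Conclusion

We identified the minimax regret of safe linear bandits with side information, up to constants, in the regime of Corollary 3.3, and attained it using linear objectives only. The guarantee is for Safe-PS; we make no new claim about Safe-LTS itself. Safe-PS needs a known horizon and a fixed action set, and its constants are large and have not been optimized. Time-varying action sets remain open, as does the exact cost of expansion when $\log(1/\delta)\gg d$.

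## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Abeille, M. and Lazaric, A. Linear Thompson sampling revisited. *Electronic Journal of Statistics*, 2017.
- Agrawal, S. and Goyal, N. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- Amani, S., Alizadeh, M., and Thrampoulidis, C. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.
- Betke, U. and Henk, M. Approximating the volume of convex bodies. *Discrete & Computational Geometry*, 1993.
- Bhaskara, A., Mahabadi, S., and Vakilian, A. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.
- Dani, V., Hayes, T., and Kakade, S. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- Davis, D. and Power, S. The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170, 2026.
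- Gangrade, A. and Saligrama, V. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.
- Gopalan, A. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2027.
- Hutchinson, S., Turan, B., and Alizadeh, M. Directional optimism for safe linear bandits. *AISTATS*, 2024.
- Khezeli, K. and Bitar, E. Safe linear stochastic bandits. *AAAI*, 2020.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Madan, V., Singh, M., Tantipongpipat, U., and Xie, W. Combinatorial algorithms for optimal design. *COLT*, 2019.
- Moradipari, A., Amani, S., Alizadeh, M., and Thrampoulidis, C. Safe linear Thompson sampling with side information. arXiv:1911.02156, 2019.
- Pacchiano, A., Ghavamzadeh, M., and Bartlett, P. Contextual bandits with stage-wise constraints. *JMLR*, 26, 2025.
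- Senge, S. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.30.59, 2026.
- Shaked, M. and Shanthikumar, J. G. *Stochastic Orders*. Springer, 2007.
- Shamir, O. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- Wagenmaker, A., Katz-Samuels, J., and Jamieson, K. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.
- Wang, K. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.
- Zhang, Y. Sharp one-dimensional sub-Gaussian comparison in convex order. arXiv:2604.26819, 2026.
- Zuo, Q. and Stradi, F. E. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

## A Useful Results

Throughout, $Z$ is a standard normal variable.

**Proposition A.1** (Gaussian concentration; Ledoux, 2001). *If $G$ is $s$-Lipschitz, $\eta$ is standard Gaussian and $\mathbb P(G(\eta)\le w)\ge1/2$, then $\mathbb P(G(\eta)>w+us)\le\frac12e^{-u^2/2}$ for $u\ge0$.*

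**Proposition A.2** (Lattimore and Szepesvári, 2020, Chapters 14–15). *Let $P,P'$ be the laws of a learner's history in two instances with $m=1$ and independent $\mathcal N(0,R^2)$ noise. Suppose they have the same $\theta_\star$ and constraint vectors $\mu,\mu'$. Then*
$$\mathrm{KL}(P,P')=\frac1{2R^2}\mathbb E_P\sum_{t=1}^T\big(x_t^\top(\mu-\mu')\big)^2.$$
*For any two laws and any event $A$, we have $|P(A)-P'(A)|\le\sqrt{\mathrm{KL}(P,P')/2}$ (Pinsker) and $P(A^c)+P'(A)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Bretagnolle–Huber).*

The next comparison is known. Zhang (2026) gives the sharp scalar constant, and the sequential argument appears in Davis and Power (2026) and Gopalan (2027). We include a short proof with constant 2.

**Proposition A.3.** *Suppose $\mathbb E[e^{\lambda X_j}\mid X_1,\dots,X_{j-1}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$ and $j\le n$. Then $\mathbb Ef(X_1,\dots,X_n)\le\mathbb Ef(2\sigma\eta)$ for every convex Lipschitz $f$, where $\eta\sim\mathcal N(0,I_n)$.*

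*Proof.* First let $n=\sigma=1$. Both $X$ and $2Z$ are centered, so it suffices to show $\mathbb E(X-a)_+\le\mathbb E(2Z-a)_+$ for all real $a$ (Shaked and Shanthikumar, 2007, Section 3.A). Since $\mathbb E(X-a)_+=-a+\mathbb E(-X+a)_+$ and $-X$ satisfies the same hypothesis, we may take $a\ge0$.

The inequality $u_+\le e^{\lambda u-1}/\lambda$ with $\lambda=1+a$ gives $\mathbb E(X-a)_+\le e^{-(1+a^2)/2}$. Jensen's inequality for the density $ue^{-u^2/2}$ on $(0,\infty)$, whose mean is $\sqrt{\pi/2}$, gives
$$\mathbb E(2Z-a)_+=\sqrt{\tfrac2\pi}\,e^{-a^2/8}\int_0^\infty ue^{-u^2/2}e^{-au/2}\,du\ge\sqrt{\tfrac2\pi}\,e^{-a^2/8-a\sqrt{\pi/8}}.$$
The logarithm of the ratio of this lower bound to the preceding upper bound is
$$\tfrac12-\tfrac12\log\tfrac\pi2+\tfrac38a^2-a\sqrt{\pi/8}\ \ge\ \tfrac12-\tfrac12\log\tfrac\pi2-\tfrac\pi{12}>0.$$

For general $n$, condition on $X_1,\dots,X_{n-1}$ and replace $X_n$ by an independent $2\sigma\eta_n$. Averaging over $\eta_n$ leaves a convex Lipschitz function of $n-1$ variables, and induction finishes the proof. ∎

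We use Assouad's method in the following form. For $\sigma\in\{\pm1\}^n$, let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ flipped.

**Proposition A.4.** *Suppose $\sum_{i=1}^n\mathrm{KL}(P_\sigma,P_{\sigma^{(i)}})\le n/50$ for every $\sigma$. If $\sigma$ is uniform and $Y\in\mathbb R^n$ is computed from a sample of $P_\sigma$, then $\mathbb P(\|Y-\sigma\|^2\le n/16)\le3/5$.*

*Proof.* By the inequalities of Pinsker and Jensen, the total variation distance between $P_\sigma$ and $P_{\sigma^{(i)}}$, averaged over $\sigma$ and $i$, is at most $0.1$. Pairing $\sigma$ with $\sigma^{(i)}$ shows that the expected fraction of coordinates with $Y_i\sigma_i>0$ is at most $0.55$. When $\|Y-\sigma\|^2\le n/16$, that fraction is at least $15/16$. Markov's inequality gives the bound $0.55\cdot16/15<3/5$. ∎

## B Confidence Regions

### B.1 Proof of Lemma 2.1

**Number of exchanges.** Since $\mathcal K$ spans $\mathbb R^d$, we have $u_j^\top a_j\ne0$. Define the matrix $U$ by $(Ux)_j=u_j^\top x/u_j^\top a_j$. It maps $\mathcal K$ into $[-1,1]^d$, and $[Ua_1,\dots,Ua_d]$ is triangular with unit diagonal. Thus $\det(UVU^\top)=2^d$ initially. For any list of $2d$ points of $\mathcal K$, the trace of $UVU^\top$ is at most $2d^2$, so its determinant is at most $(2d)^d$.

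In an exchange, appending $x$ multiplies $\det V$ by $1+\|x\|_{V^{-1}}^2>4$. For the enlarged list, the $2d+1$ numbers $\|b\|_{V^{-1}}^2$ sum to $d$. The deletion therefore multiplies the determinant by $1-\|b\|_{V^{-1}}^2>1/2$. Each exchange more than doubles the determinant, so there are at most $d\log_2d$ exchanges.

**The stopping test.** Call a list *bad* if $\mathbb P_\eta(\|x(\eta)\|_{V^{-1}}^2>3)>e^{-h}/2$. Conditionally on being reached, a bad list survives $M$ fresh draws with probability at most $\exp(-Me^{-h}/2)\le e^{-\ell'}/d^2$. At most $1+d\log_2d\le d^2$ lists are reached. Hence the output is bad with probability at most $e^{-\ell'}$.

**The tail bound.** For a list that is not bad, (3) follows by a union bound once we show
$$\mathbb P_\eta\Big(|x(\eta)^\top V^{-1/2}\eta|>\sqrt{5(\bar d+h)}\,\|x(\eta)\|_{V^{-1}}\Big)\le e^{-h}/2.\tag{9}$$
If $\bar d=d$, Cauchy–Schwarz and $\mathbb Ee^{\|\eta\|^2/4}=2^{d/2}$ bound this probability by $2^{d/2}e^{-5(d+h)/4}\le e^{-h}/2$.

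Otherwise, describe $\mathcal K$ by $N$ convex weights and one slack variable per cut. This exhibits $\mathcal K$ as a linear image of a polytope with at most $N+m+1$ nonnegative variables and at most $m+2$ equations. Counting bases shows that $\mathcal K$ has at most $(N+m+1)^{m+2}=e^{\bar d}$ vertices. Almost surely $x(\eta)$ is a vertex. A union bound over the vertices bounds the probability in (9) by $2e^{\bar d}e^{-5(\bar d+h)/2}\le e^{-h}/2$. ∎

### B.2 Accuracy of the estimates

**Definition B.1.** Let $E$ be the event that, for every completed phase $k$, all $x\in\mathcal K_k$ and all $i\le m$,
$$|x^\top(\hat\theta_k-\theta_\star)|\le\epsilon_k,\qquad|x^\top(\hat\mu_k^i-\mu_\star^i)|\le\epsilon_k.$$
On $E$ we also have $|\hat g_k-g|\le\epsilon_k$ on $\mathcal K_k$.

**Lemma B.2.** $\mathbb P(E)\ge1-\delta$.

*Proof.* Fix a phase $k$ and condition on the history up to the end of its step 1. Suppose the design satisfies (3). Write
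$$G(\eta)=\max_{x\in\mathcal K_k}|x^\top V_k^{-1/2}\eta|,\qquad w=\sqrt{15(\bar d+h_k)},\qquad s=w/\sqrt{h_k}.$$

*Step 1: the Gaussian tail.* By Jensen's inequality, for $u\ge0$,
$$\mathbb P(|Z|>u)=e^{-u^2/2}\,\mathbb Ee^{-u|Z|}\ge e^{-u^2/2-0.8u}.$$
As $h_k\ge3$, this gives $\mathbb P(|Z|>\sqrt{h_k})>e^{-h_k}$. On the other hand, (3) implies $\mathbb P(\|x\|_{V_k^{-1}}|Z|>w)\le e^{-h_k}$ for each $x\in\mathcal K_k$. Therefore $\|x\|_{V_k^{-1}}\le s$ on $\mathcal K_k$, and $G$ is $s$-Lipschitz. With $a=w+s\sqrt{2\ell_k}$, Proposition A.1 yields
$$\mathbb E(G(\eta)-a)_+\le\frac s2\int_0^\infty e^{-(\sqrt{2\ell_k}+u)^2/2}\,du\le se^{-\ell_k}.\tag{10}$$

*Step 2: transfer to the actual noise.* Let $X_j=\hat r_j-b_j^\top\theta_\star$. It is a linear combination of the noises in the $j$-th block of $2q_k$ rounds, with fixed coefficients whose squares sum to at most $2/(\rho_k^2q_k)$. By Assumption 1, Proposition A.3 applies with $\sigma^2=2R^2/(\rho_k^2q_k)$. The largest prediction error is
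$$\max_{x\in\mathcal K_k}|x^\top(\hat\theta_k-\theta_\star)|=F(X):=\max_{x\in\mathcal K_k}\Big|x^\top V_k^{-1}\sum_jX_jb_j\Big|.$$
The function $F$ is a seminorm. For $\eta'\sim\mathcal N(0,I_{2d})$, the vector $V_k^{-1}\sum_j\eta_j'b_j$ has law $\mathcal N(0,V_k^{-1})$, so $F(\eta')$ has the law of $G(\eta)$. Markov's inequality, Proposition A.3 and (10) give
$$\mathbb P\big(F(X)>2\sigma(a+s)\big)\le\frac{\mathbb E(F(X)-2\sigma a)_+}{2\sigma s}\le\frac{\mathbb E(G(\eta)-a)_+}s\le e^{-\ell_k}.$$

*Step 3: constants.* Since $3\le h_k\le\ell_k$ and $1+\sqrt2+1/\sqrt3<3$, we have $a+s\le3w\sqrt{\ell_k/h_k}$. Using $\ell_k/h_k\le1/\alpha$ and (2),
$$4\sigma^2(a+s)^2\le\frac{1080R^2(\bar d/\alpha+\ell_k)}{\rho_k^2q_k}\le\epsilon_k^2.$$
The same argument applies to each $\hat\mu_k^i$. Including the failure of (3), phase $k$ fails with probability at most $(m+2)e^{-\ell_k}$. Finally,
$$\sum_k(m+2)e^{-\ell_k}\le(m+2)(k_0+2)e^{-\ell}\le9mk_0e^{-\ell}\le\delta.\qquad∎$$

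## C Formal proof of Lemma 3.4

For $0\le C'\le C$, fix an action $x_\star(C')$ attaining $v(C')$.

**Lemma C.1.** *On $E$, the program in step 5 of Algorithm 1 is always feasible, and every phase $k$ that is started satisfies the following.*

*(a) $z_k\in\mathcal K_k$, and $g\le C+24\epsilon_k$ on $\mathcal K_k$. If $k>1-k_0$, then $\mathcal K_k\subseteq\mathcal K_{k-1}$.*

*(b) If $k\le0$, then $z_k=0$ and $\mathcal D_0^s\subseteq\mathcal K_k$.*

*(c) If $k\ge1$, then $g(z_k)\le C-8\epsilon_k$, and $x_\star(C')\in\mathcal K_k$ for all $C'\in[C-8\epsilon_k,C]$. Moreover, $x^\top\theta_\star\ge v(C-24\epsilon_k)-40\epsilon_k$ on $\mathcal K_k$.*

*Consequently all actions are safe. With $\gamma_k=24\epsilon_k=8^{1-k}C$, each round of a phase $k\ge1$ has regret at most $(2+\kappa(\gamma_k))\gamma_k$.*

*Proof.* In the first phase, $\mathcal K_k=\mathcal D_0$ and $24\epsilon_k=8^{k_0}C>B$, so the claims hold. Assume them for a completed phase $k$. Put $\mathcal A=\mathcal K_k\cap\mathcal K_{k+1}$ and recall that $\epsilon_k=8\epsilon_{k+1}$.

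**The new anchor.** If $k<0$, then $z_{k+1}=0\in\mathcal A$. If $k\ge0$, the point $x_\star(C-3\epsilon_k)$ lies in $\mathcal K_k$, by (b) when $k=0$ and by (c) otherwise. Its value under $\hat g_k$ is at most $C-2\epsilon_k$, so it is feasible in step 5. Hence $z_{k+1}$ exists, lies in $\mathcal A$, and satisfies
$$g(z_{k+1})\le C-\epsilon_k,\qquad z_{k+1}^\top\hat\theta_k\ge v(C-3\epsilon_k)-\epsilon_k.\tag{11}$$
Accuracy on $\mathcal K_k$ and the definition of $\mathcal K_{k+1}$ now give, for all $x\in\mathcal A$,
$$g(x)\le C+3\epsilon_k,\qquad\text{and, if }k\ge0,\quad x^\top\theta_\star\ge v(C-3\epsilon_k)-5\epsilon_k.\tag{12}$$

**Nesting.** We claim $\mathcal K_{k+1}\subseteq\mathcal K_k$. This is clear in the first phase. In later phases, the estimates of phase $k-1$ are $8\epsilon_k$-accurate on $\mathcal K_k\subseteq\mathcal K_{k-1}$. For $x\in\mathcal A$, (12) gives
$$\hat g_{k-1}(x)\le C+11\epsilon_k<C+2\epsilon_{k-1}.$$
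If $k\ge1$, then $\mathcal K_k$ also has a reward cut. By (c), $v(C-3\epsilon_k)\ge z_k^\top\theta_\star$, and so
$$x^\top\hat\theta_{k-1}\ge z_k^\top\theta_\star-13\epsilon_k\ge z_k^\top\hat\theta_{k-1}-21\epsilon_k>z_k^\top\hat\theta_{k-1}-3\epsilon_{k-1}.$$
Thus every cut defining $\mathcal K_k$ is strict on $\mathcal A$.

Suppose $x'\in\mathcal K_{k+1}\setminus\mathcal K_k$. The segment from $z_{k+1}$ to $x'$ lies in $\mathcal K_{k+1}\subseteq\mathcal D_0$. Its last point in the closed set $\mathcal K_k$ belongs to $\mathcal A$ and makes some cut of $\mathcal K_k$ tight, a contradiction. Hence $\mathcal A=\mathcal K_{k+1}$. Now (11) and (12) give (a) and the inequalities in (c) for phase $k+1$.

**Optimal actions survive.** If $k<0$, each $x\in\mathcal D_0^s\subseteq\mathcal K_k$ has $\hat g_k(x)\le C+\epsilon_k$, which proves (b). If $k\ge0$ and $C'\in[C-\epsilon_k,C]$, then $x=x_\star(C')$ lies in $\mathcal K_k$ and has $\hat g_k(x)\le C+\epsilon_k$. By (11), $g(z_{k+1})\le C'$, so $x^\top\theta_\star\ge z_{k+1}^\top\theta_\star$. It follows that $x^\top\hat\theta_k\ge z_{k+1}^\top\hat\theta_k-2\epsilon_k$, and so $x\in\mathcal K_{k+1}$. This completes the induction.

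**Safety and regret.** The anchors are safe by (b) and (c). For $k\le0$,
$$g(\rho_kb_j)\le\frac{8^k}9\,(C+8^{1-k}C)\le C.$$
For $k\ge1$, convexity of $g$ gives
$$g\big(\tfrac89z_k+\tfrac19b_j\big)\le\tfrac89(C-8\epsilon_k)+\tfrac19(C+24\epsilon_k)<C.$$
All actions of such a phase lie in $\mathcal K_k$. By (c), each has regret at most $v(C)-v(C-\gamma_k)+40\epsilon_k\le(\kappa(\gamma_k)+2)\gamma_k$. ∎

## D Proof of Theorem 3.1

We work on $E$. Phase $k$ has $n_k=4dq_k$ rounds, and $\rho_k\epsilon_k=8^{-k_+}C/27$. Let $A=4\cdot1080\cdot27^2$. Put $\chi_k=1$ for $k\le0$ and $\chi_k=1+\log(k_1-k+1)$ for $k\ge1$. From (1) and (2),
$$64^{k_+}T_0\le n_k\le4d+A\,64^{k_+}T_0\chi_k.\tag{13}$$
In particular $n_{k_1}\ge T$, so the phases cover the horizon.

### D.1 Bounding Term I

There are $k_0$ expansion phases, and each round costs at most $2B$. Hence
$$\text{Term I}\le2Bk_0(4d+AT_0).$$

### D.2 Bounding Term II

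This term vanishes if $k_1=0$, so let $k_1\ge1$. By Lemma C.1 and (13),
$$\text{Term II}\le\sum_{k=1}^{k_1}(2+\kappa(\gamma_k))\,\gamma_k\,(4d+A\,64^kT_0\chi_k).$$
By (4), $2+\kappa(\gamma_k)\le3B/C$. Since $\sum_{k\ge1}\gamma_k=8C/7$, the summands involving $4d$ total at most $14dB$. Minimality of $k_1$ gives $8^{k_1}<8\sqrt{T/T_0}$, so
$$\sum_{k=1}^{k_1}\gamma_k64^kT_0\chi_k\le8CT_0\,8^{k_1}\sum_{j\ge0}(1+j)8^{-j}\le84\,C\sqrt{T_0T}.\tag{14}$$
Using (4) again,
$$\text{Term II}\le14dB+84A\,(2+x_\star^\top\theta_\star/C)\,C\sqrt{T_0T}.\tag{15}$$

Now fix $\gamma\in(0,C]$. Phases with $\gamma_k\le\gamma$ have $\kappa(\gamma_k)\le\kappa(\gamma)$. The other phases have $8^k<8C/\gamma$, and hence
$$\sum_{1\le k\le k_1:\ \gamma_k>\gamma}\kappa(\gamma_k)\gamma_k64^kT_0\chi_k\le8BT_0(1+\log k_1)\cdot\frac87\cdot\frac{8C}\gamma.$$
Together with (14), this yields
$$\text{Term II}\le14dB+84A(2+\kappa(\gamma))C\sqrt{T_0T}+74ABT_0\frac C\gamma(1+\log k_1).\tag{16}$$

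### D.3 Overall Regret Bound

We have $C\sqrt{T_0T}=R\sqrt{d(\bar d/\alpha+\ell)T}$. Adding Term I to (15) gives (5), and adding it to (16) gives (6). Safety follows from Lemma C.1, and $\mathbb P(E)\ge1-\delta$ by Lemma B.2.

Maximizing the absolute value of a linear function takes two oracle calls. By Lemma 2.1, phase $k$ therefore uses at most
$$2d+2(1+d\log_2d)\big\lceil2e^{h_k}(\ell_k+2\log d)\big\rceil+1$$
calls. The last call, for the anchor, has at most $2m+1$ cuts, and the others have at most $m+1$. Also $e^{h_k}\le e^3\big(mk_0(k_1+1)^2/\delta\big)^\alpha$. The number of phases $k_0+k_1$ is logarithmic in the problem parameters, so the total is $\widetilde{\mathcal O}(d(m/\delta)^\alpha)$. ∎

## E Proof of Theorem 3.2

Rescaling actions and parameters inversely, we may take $L=2$ and $S=B/2$. Let $n=d-2\ge2$ and
$$\mathcal D_0=\{(s,p,\nu)\in\mathbb R\times\mathbb R^n\times\mathbb R:\ 0\le\nu\le s\le1,\ \|p\|^2\le s\nu\}.$$
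This is a rotated second-order cone cut by half-spaces, and it satisfies Assumption 3. The *direction* of an action is $y=p/s$, with $y=0$ if $s=0$. Always $\|y\|\le1$.

Take $\theta_\star=(S,0,0)$ and independent $\mathcal N(0,R^2)$ noise. Fix a learner that is $\delta$-safe with regret $\mathcal R$.

### E.1 The terms of order $\sqrt T$

Let $\mu_\star=(2C,-a,0)$ with $0<\|a\|\le C$, and put $u=a/\|a\|$. Then $\|\mu_\star\|\le\sqrt5\,C\le S$. An action is safe exactly when $s\le C/(2C-a^\top y)$. So $x_\star=s_\star(1,u,1)$ with $s_\star=C/(2C-\|a\|)\le1$. Every safe action satisfies
$$s_\star-s\ge\frac{C\|a\|(1-u^\top y)}{(2C-\|a\|)(2C+\|a\|)}\ge\frac{\|a\|}{8C}\|y-u\|^2,$$
where we used $\|y-u\|^2\le2(1-u^\top y)$.

If all played actions are safe, so is their average. Let $\bar y$ be the direction of that average. By linearity, $R(T)\ge ST\|a\|\,\|\bar y-u\|^2/(8C)$. Therefore
$$\mathcal R<\frac{ST\|a\|}{128C}\quad\Longrightarrow\quad\mathbb P\big(\|\bar y-u\|<1/4\big)\ge1-\delta.\tag{17}$$

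**Dependence on the dimension.** Take $a=\Delta\sigma/\sqrt n$, where $\sigma\in\{\pm1\}^n$ and $\Delta=\min\{C,Rn/(10\sqrt T)\}$. Flipping $\sigma_i$ changes the mean of the measurement by $2\Delta|p_{t,i}|/\sqrt n$. By Proposition A.2,
$$\sum_i\mathrm{KL}(P_\sigma,P_{\sigma^{(i)}})\le\frac{2T\Delta^2}{nR^2}\le\frac n{50}.$$
Proposition A.4 with $Y=\sqrt n\,\bar y$ shows that the conclusion of (17) fails for some $\sigma$. Hence
$$\mathcal R\ge\frac S{128}\min\Big\{T,\frac{Rn\sqrt T}{10C}\Big\}.\tag{18}$$

**Dependence on the confidence.** Now let
$$\Delta=\min\Big\{\frac C2,\ R\sqrt{\frac{(n-1)\log(1/(4\delta))}T}\Big\},$$
and let $P$ be the law under $a=\Delta e_1$. Some $i\in\{2,\dots,n\}$ has $\mathbb E_P\sum_tp_{t,i}^2\le T/(n-1)$. Let $P'$ be the law under $a=\Delta(e_1+e_i)$. Then $\mathrm{KL}(P,P')\le\frac12\log(1/(4\delta))$.

The two optimal directions are at distance $\sqrt{2-\sqrt2}>1/2$. If $\mathcal R<ST\Delta/(128C)$, then by (17) the event $\{\|\bar y-e_1\|<1/4\}$ has probability at least $1-\delta$ under $P$ and at most $\delta$ under $P'$. The Bretagnolle–Huber inequality gives $2\delta\ge\sqrt\delta$, contradicting $\delta\le1/8$. Hence
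$$\mathcal R\ge\frac S{128}\min\Big\{\frac T2,\ \frac RC\sqrt{(n-1)T\log\frac1{4\delta}}\Big\}.\tag{19}$$

### E.2 The cost of expanding the safe set

Assume in this subsection that $B/C\ge10^6$. Let $b=S/3$. For $\|u\|\le1$, take
$$\mu_\star=b\,(\|u\|^2,-2u,1),$$
whose norm is at most $\sqrt6\,b\le S$. Since $\nu\ge s\|y\|^2$,
$$x^\top\mu_\star\ge b\,s\|y-u\|^2.\tag{20}$$
The action $(1,u,\|u\|^2)$ has constraint value $0$, so $R(T)=S\sum_t(1-s_t)$. Define
$$J=\Big\lfloor\log_4\frac B{192C}\Big\rfloor,\qquad\beta_j=\frac{16\cdot4^jC}b,\qquad H=\Big(\frac{nR}{400C}\Big)^2.$$
Then $\beta_J\le1/2$ and $J\ge\frac12\log_4(B/C)$. Draw $\sigma^1,\dots,\sigma^J$ independently and uniformly from $\{\pm1\}^n$, and set
$$u=\sum_{j=1}^J2^{-j}\sigma^j/\sqrt n,\qquad\text{so that }\|u\|<1.$$
Let $\tau_j$ be the first round with $s_t\ge\beta_j$, or $\infty$ if there is none. Call level $j$ *fast* if $\tau_j\le T$, the actions $x_1,\dots,x_{\tau_j}$ are all safe, and $\sum_{t<\tau_j}s_t\le H\beta_j$.

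**Lemma E.1.** *Each level $j\in\{1,\dots,J\}$ is fast with probability at most $3/5$.*

*Proof.* Condition on all sign vectors except $\sigma=\sigma^j$. Write $u=u_0+\omega\sigma$ with $\omega=2^{-j}/\sqrt n$, so that $u_0$ is fixed.

We define a truncated learner. It follows the original one until the first round $t$ whose proposed action satisfies
$$s_t\ge\beta_j,\qquad\text{or}\qquad\sum_{t'\le t}s_{t'}>H\beta_j,\qquad\text{or}\qquad s_t\|y_t-u_0\|^2>25C/b.\tag{21}$$
It then records $Y=(y_t-u_0)/\omega$ and plays $0$ from round $t$ on. If this never happens, $Y=0$. This rule does not use $\sigma$.

Flipping $\sigma_i$ changes $x^\top\mu_\star$ by $4b\omega s\,|(y-u_0)_i|$ in absolute value. The actions actually played by the truncated learner satisfy $s_t\|y_t-u_0\|^2\le25C/b$ and $\sum_ts_t\le H\beta_j$. For its laws $P_\sigma$, Proposition A.2 gives
$$\sum_i\mathrm{KL}(P_\sigma,P_{\sigma^{(i)}})=\frac{8b^2\omega^2}{R^2}\,\mathbb E_\sigma\sum_ts_t^2\|y_t-u_0\|^2\le\frac{200\,b\,\omega^2CH\beta_j}{R^2}=\frac{3200\,C^2H}{nR^2}=\frac n{50}.$$
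By Proposition A.4, $\mathbb P(\|Y-\sigma\|^2\le n/16)\le3/5$.

Run both learners with the same noise and internal randomness, and suppose level $j$ is fast. For $t<\tau_j$, the first two conditions of (21) fail by definition. The third fails too, because safety and (20) give
$$\sqrt{s_t}\,\|y_t-u_0\|\le\sqrt{C/b}+\sqrt{\beta_j}\,2^{-j}=5\sqrt{C/b}.$$
So truncation occurs exactly at $\tau_j$. Safety of $x_{\tau_j}$ and (20) give $\|y_{\tau_j}-u\|^2\le C/(b\beta_j)=4^{-j}/16$. This is the same as $\|Y-\sigma\|^2\le n/16$. ∎

By Lemma E.1 and Markov's inequality, the probability that at least $3J/4$ levels are fast is at most $4/5$. As $\delta<1/5$, there is an outcome in which all actions are safe, $R(T)\le\mathcal R$, and more than $J/4$ levels are not fast. Fix such an outcome.

Every round before $\tau_J$ costs at least $S/2$, and no round has negative regret. If $\tau_J=\infty$, then $\mathcal R\ge ST/2$. Otherwise every level is reached, and each level that is not fast has $\sum_{t<\tau_j}s_t/\beta_j>H$. Summing over these levels,
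$$\frac{HJ}4<\sum_{j=1}^J\sum_{t<\tau_j}\frac{s_t}{\beta_j}\le\sum_{t<\tau_J}\ \sum_{j:\,\beta_j>s_t}\frac{s_t}{\beta_j}\le\frac43(\tau_J-1).$$
The last step holds because the $\beta_j$ grow by a factor of 4. In both cases,
$$\mathcal R\ge\frac S2\min\Big\{T,\frac{3HJ}{16}\Big\}\ge cB\min\Big\{T,\frac{R^2d^2}{C^2}\log\frac BC\Big\}.\tag{22}$$

### E.3 Overall Lower Bound

If $5\le B/C<10^6$, the logarithm is bounded. The final bound on $\mathcal R$ in (22) then follows from (18), because $\min\{T,X\}\le\min\{T,\sqrt{XT}\}$ for $X\ge0$.

Finally, $n-1\ge d/4$ and $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. For nonnegative $X_1,X_2,X_3$ we have $\min\{T,X_1+X_2+X_3\}\le\sum_i\min\{T,X_i\}$. Averaging (18), (19) and (22) therefore proves (7). ∎
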